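# Five Symbols Suffice: Non-Tight Transformers under Dynamic Evaluation of the Output Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive model is tight if sampling from it terminates with probability 1. Du et al. (2023) proved that softmax Transformers with fixed weights are tight. We ask how much of this theorem survives a mild form of dynamic evaluation, in which only the output layer takes a gradient step after each sampled symbol. We exhibit an open set of sufficiently wide Transformers, with i.i.d. random position embeddings and no output bias, that have a sharp threshold. For every constant learning rate and almost every draw of the position embeddings, they are tight on alphabets of at most four symbols and non-tight on all larger ones. In the other direction, we prove that training an output bias makes every model with bounded hidden states tight, whatever the alphabet. Without a bias, learning rates of order $t^{-\alpha}$ keep all such models tight exactly when $\alpha\ge 1/2$ or the alphabet has at most two symbols.

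## 1 Introduction

A language model is usually specified by its next-symbol probabilities. These define a distribution over finite strings only if the end-of-sequence symbol EOS is eventually generated with probability 1, in which case the model is called **tight**. Du et al. (2023) proved that softmax Transformers are tight. Their argument has two ingredients: the hidden states lie in a compact set, and the output embeddings are fixed. For recurrent networks they also showed that logit gaps may grow as fast as $\log t$ without harm.

The second ingredient is missing in **dynamic evaluation** (Mikolov et al., 2010; Krause et al., 2018), where a model keeps taking gradient steps on the text that it reads or writes. The procedure is autoregressive, so its scores are treated as valid probabilities. Whether they sum to 1 over finite strings is a question of tightness. There is reason to expect that they do: on the model's own samples, every gradient step has mean zero.

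We study this question when only the output layer is updated, so that the hidden states remain bounded. Our main result is that the Transformer theorem then fails, and that the failure begins at a definite alphabet size.

* **Five symbols** (Thm. 4.4, Cor. 5.2). Take a pre-norm Transformer without output bias whose width exceeds an absolute constant. Let its position embeddings be independent and uniform on a sphere, and large relative to the rest of the residual stream. Fix any constant learning rate and any initial output embeddings. For almost every draw of the position embeddings, the model is tight if and only if it has at most four symbols besides EOS. The probability of non-termination can be arbitrarily close to 1.

Two further results say how far the theorem does extend. They assume only that hidden states and learning rates are bounded.

* **A bias restores tightness** (Thm. 4.1). If an output bias is trained along with the embeddings, the model is tight on every alphabet.
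* **The limit of boundedness alone** (Thm. 4.2). With learning rates $\eta(t+1)^{-\alpha}$, all models with bounded hidden states are tight if and only if $\alpha\ge1/2$ or there are at most two symbols besides EOS.

The non-tight neural models that we know of use unbounded activations, truncated decoding, or zero probabilities. Ours has hidden states of constant norm and samples exactly from a softmax. App. A discusses earlier work.

## 2 Motivating Examples

Let $\Sigma$ be a finite nonempty alphabet, $\overline\Sigma=\Sigma\cup\{\mathrm{EOS}\}$, and $N=|\overline\Sigma|$. A softmax model over $\Sigma=\{a\}$ is tight exactly when its EOS probabilities along $aaa\cdots$ have a divergent sum (Du et al., 2023, Thm. 4.7). The next two examples are elementary instances of known rates for gradient descent (Soudry et al., 2018; Lyu and Li, 2020).

**Example 2.1** (one trained layer). Train the logits of $a$ and EOS directly, with learning rate $\eta$. While $a$ is generated, their difference obeys $g_{t+1}=g_t+2\eta/(1+e^{g_t})$. Hence $g_t\to\infty$ and $e^{g_{t+1}}-e^{g_t}\to2\eta$. The EOS probability is asymptotic to $1/(2\eta t)$, so the model is tight.

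**Example 2.2** (three trained layers). Let the logit difference be a product of three trained scalars, each initially 1. They share a value $\theta_t$, with $\theta_{t+1}=\theta_t+\eta\theta_t^2p_t$, where $p_t=1/(1+e^{\theta_t^3})$ is the EOS probability. Since $\theta_tp_t\le1$,
$$\frac1{\theta_t}-\frac1{\theta_{t+1}}=\frac{\eta p_t}{1+\eta\theta_tp_t}\ge\frac{\eta p_t}{1+\eta}.$$
The left side telescopes, so $\sum_tp_t<\infty$ and the model is non-tight.

Training several layers can thus destroy tightness for a simple reason. Training one layer gives $g_t=\log t+O(1)$, which is the borderline rate in Du et al. (2023, Prop. 5.10). This critical case is our subject.

## 3 Adaptive Sequence Models

### 3.1 Probabilistic Background

We use three standard facts (Williams, 1991, Chs. 12 and 14; Durrett, 2019, Ch. 4). Each holds almost surely.

* **(M1)** Events $A_t\in\mathcal F_{t+1}$ occur infinitely often if and only if $\sum_t\mathbb P(A_t\mid\mathcal F_t)=\infty$.
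* **(M2)** A real martingale with bounded increments either converges to a finite limit or has $\limsup=+\infty$ and $\liminf=-\infty$. It converges if and only if the conditional variances of its increments are summable.
* **(M3)** If $A\in\sigma(\bigcup_t\mathcal F_t)$, then $\mathbb P(A\mid\mathcal F_t)\to\mathbf 1_A$.

### 3.2 The Model

**Definition 3.1.** An **encoder** is a bounded function $h:\overline\Sigma^*\to\mathbb R^d$. An encoder, a matrix $U_0\in\mathbb R^{\overline\Sigma\times d}$, and a bounded sequence of learning rates $\eta_t\ge0$ define an **adaptive model**. For $t\ge 0$,
$$h_t=h(x_1\cdots x_t),\qquad p_t=\operatorname{softmax}(U_th_t),\qquad x_{t+1}\sim p_t,$$
$$U_{t+1}=U_t+\eta_tv_th_t^\top,\qquad v_t=e_{x_{t+1}}-p_t .$$

Here $e_y$ is a standard basis vector, and the update is a gradient step on $\log p_t(x_{t+1})$. The row $u_{t,y}$ of $U_t$ is the output embedding of $y$. A trained **output bias** corresponds to a constant nonzero coordinate of $h$. Norms are Euclidean for vectors and Frobenius for matrices.

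Since $U_t$ is a function of the prefix, this is an autoregressive sequence model in the sense of Du et al. (2023). As in their construction, we let the process continue after EOS, which gives a measure on $\overline\Sigma^\infty$. The model is tight if EOS occurs almost surely. Let $R$ be the random set of symbols that occur infinitely often.

**Lemma 3.2.** *The process $U_t$ is a martingale, and $\sum_yu_{t,y}$ is constant. Almost surely, for every $y\notin R$, we have $\sum_tp_t(y)<\infty$ and $u_{t,y}$ converges. Almost surely on $\{R\ne\overline\Sigma\}$, we have $\|U_th_t\|\to\infty$.*

*Proof.* The vector $v_t$ has conditional mean zero, and its coordinates sum to zero. If $y\notin R$, then $\sum_tp_t(y)<\infty$ by (M1), so $\sum_t|v_t(y)|<\infty$. Finally, $p_t(y)\to0$ is impossible if the logits are bounded along a subsequence. ∎

### 3.3 Subalphabets

For $S\subseteq\Sigma$, let $\mathcal H_S=\{z\in\mathbb R^S:\sum_az_a=0\}$. Let $P:\mathbb R^{\overline\Sigma}\to\mathcal H_S$ restrict a vector to $S$ and subtract its mean over $S$. Put
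$$W_t=PU_t,\qquad G_t=W_tW_t^\top,\qquad z_t=W_th_t,\qquad w_t=Pv_t.$$
We regard $G_t$ as an operator on $\mathcal H_S$. It evolves by
$$G_{t+1}=G_t+\eta_t(w_tz_t^\top+z_tw_t^\top)+\eta_t^2\|h_t\|^2w_tw_t^\top.\tag{1}$$
Writing $g_{ab}=e_a-e_b$, we also have $\sum_{\{a,b\}\subseteq S}g_{ab}g_{ab}^\top=|S|\,I$ on $\mathcal H_S$.

## 4 Characterizing Tightness

### 4.1 Bounded Encoders

We first ask what follows from boundedness, the property of Transformer hidden states on which the fixed-weight theorem rests.

**Theorem 4.1.** *Suppose that there are a unit vector $n$ and $\gamma>0$ with $\langle n,h(\boldsymbol x)\rangle\ge\gamma$ for all prefixes $\boldsymbol x$. Then the adaptive model is tight. In particular, every adaptive model with a trained output bias is tight.*

*Proof.* See App. B.1. ∎

**Theorem 4.2.** *Fix $\Sigma$, $\eta>0$ and $\alpha\ge0$, and let $\eta_t=\eta(t+1)^{-\alpha}$. The adaptive model is tight for every dimension, every encoder and every $U_0$ if and only if $|\Sigma|\le2$ or $\alpha\ge1/2$.*

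*Proof.* See App. B.2. ∎

The three-symbol counterexample in this proof uses an encoder that tracks $U_t$ and chooses hidden states adversarially. We do not claim that a Transformer can compute it. To reach Transformers, we turn to encoders that need no knowledge of $U_t$.

### 4.2 Diffuse Encoders

Let $\mu$ be the uniform distribution on the sphere of radius $\sqrt d$ in $\mathbb R^d$.

**Definition 4.3.** Let $\pi=(\pi_0,\pi_1,\dots)$ be independent random variables, and let $h(x_1\cdots x_t)$ be a measurable function of $x_1,\dots,x_t$ and $\pi_0,\dots,\pi_t$ with values on this sphere. This random encoder is **$\kappa$-diffuse** if, for all fixed $x_1,\dots,x_t$ and $\pi_0,\dots,\pi_{t-1}$, the law of $h(x_1\cdots x_t)$ has a density in $[1/\kappa,\kappa]$ with respect to $\mu$.

In §5 the $\pi_t$ will be position embeddings. They are drawn once, and each draw defines one adaptive model.

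**Theorem 4.4.** *For every $\kappa\ge1$ there is $d_0(\kappa)$ with the following property. Fix a $\kappa$-diffuse encoder, a constant learning rate $\eta>0$, and any $U_0$. For almost every $\pi$:*

1. *If $d\ge4$, then almost surely $R=\overline\Sigma$ or $|R|\ge5$.*
2. *If $d\ge d_0(\kappa)$, then for every five-element set $S\subseteq\Sigma$, with positive probability EOS never occurs and $R=S$.*

*In particular, for $d\ge d_0(\kappa)$ the model is tight if and only if $|\Sigma|\le4$.*

*Proof.* See Apps. C and D. ∎

The following heuristic explains the number five. Suppose that $k$ symbols remain in use and that their embeddings are at distance about $\sigma$ from one another. An appreciable update occurs only when the two largest logits nearly tie, which has probability about $1/\sigma$. So $\sigma^2$ grows at rate $1/\sigma$, and $\sigma\approx t^{1/3}$. The EOS embedding stays near the centroid of the $k$ embeddings, and EOS is competitive only when all $k$ logits nearly tie. This has probability about $t^{-(k-1)/3}$, which is summable exactly when $k\ge5$.

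The heuristic ignores that embeddings may nearly coincide and that their simplex may become flat. Two lemmas deal with these possibilities. In both, the encoder is $\kappa$-diffuse, the learning rate is a constant $\eta>0$, and expectations include the randomness of $\pi$. We write $\mathbb E_t$ for conditioning on $x_1,\dots,x_t$ and $\pi_0,\dots,\pi_{t-1}$. These determine $U_t$ but not $h_t$.

**Lemma 4.5.** *If $d\ge4$, then $\mathbb E\|U_t\|^2=O(t^{2/3})$.*

*Proof.* See App. C.1. ∎

Now fix $S\subseteq\Sigma$ with $|S|=5$. For a matrix $U$, define $G$ as in §3.3 and let $\sigma_1^2\ge\dots\ge\sigma_4^2$ be its eigenvalues. Let $\bar u$ be the mean of the rows in $S$, and put
$$B(U)=\max_{y\in\overline\Sigma\setminus S}\|u_y-\bar u\|,\qquad \Phi(U)=\big(\operatorname{tr}G^{-1}\big)^{1/2}\left(\frac{(\operatorname{tr}G)^4}{\det G}\right)^{\delta},$$
with $\Phi=\infty$ if $G$ is singular. The second factor penalizes flat simplices. It is at least 1, so $\Phi\ge1/\sigma_4$. Finally, let $\epsilon_t=p_t(\overline\Sigma\setminus S)$.

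**Lemma 4.6.** *There are $\delta\in(0,1)$ and $d_0\ge6$, depending only on $\kappa$, such that the following holds for $d\ge d_0$. For every $\beta>0$ there are $\sigma_*,c_*>0$, depending only on $\beta,d,\eta,\kappa,N$, such that $B(U_t)\le\beta$ and $\sigma_4(U_t)\ge\sigma_*$ imply*
$$\mathbb E_t\Phi(U_{t+1})\le\Phi(U_t)-c_*\,\mathbb E_t\epsilon_t .$$

*Proof.* See App. D.1. ∎

## 5 Analysis of Transformer Language Models

Let $\operatorname{Norm}(y)=\sqrt d\,y/\|y\|$. We consider a causal pre-norm Transformer of any fixed depth, with a locally Lipschitz activation and a scale parameter $\lambda>0$.

* The residual stream at position $t$ starts as $\pi_t+\lambda\operatorname{emb}(x_t)$, where $x_0$ is a start symbol.
* Each block adds $\lambda$ times the output of a softmax attention layer or feedforward layer applied to the normalized streams.
* The hidden state $h_t$ is $\operatorname{Norm}$ of the final stream.

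The position embeddings $\pi_t$ are independent and uniform on the unit sphere. They lie in $[-1,1]^d$, as in Du et al. (2023, Thm. 5.9). The input embeddings are not updated.

**Proposition 5.1.** *For every such architecture and every bounded set of weights, there is $\lambda_0>0$ such that the encoder is 2-diffuse whenever $\lambda\le\lambda_0$.*

*Proof.* See App. E. ∎

The factor $\lambda$ can be absorbed into the input embeddings and the last affine map of each block. The proposition therefore covers a nonempty open set of weights.

**Corollary 5.2.** *Take a Transformer as in Prop. 5.1, with $\lambda\le\lambda_0$ and width $d\ge d_0(2)$. Fix any $U_0$ and any constant learning rate $\eta>0$.*

1. *Without an output bias, for almost every $\pi$, the adaptive model is tight if and only if $|\Sigma|\le4$.*
2. *With a trained output bias, it is tight for every $\pi$ and every $\Sigma$.*

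*In case 1 with $|\Sigma|\ge5$, a suitable $U_0$ makes the probability of non-termination, averaged over $\pi$, arbitrarily close to 1.*

*Proof.* Parts 1 and 2 follow from Thms. 4.4 and 4.1. For the last claim, give five symbols affinely independent embeddings that sum to zero, scale them by $L$, and set all other rows to zero. Then $B(U_0)=0$ and $\Phi(U_0)=O(1/L)$. Apply Lemma D.1 and let $L\to\infty$. ∎

## 6 Conclusion

The tightness of Transformers does not extend to dynamic evaluation, even when only the output embeddings are trained and the learning rate is an arbitrarily small constant. Mean-zero updates can carry five symbols away from all the others quickly enough that EOS is never sampled. For diffuse encoders, four symbols cannot do so. A trained output bias, or learning rates of order $t^{-1/2}$, restores tightness for every bounded encoder.

## Limitations

Our non-tight Transformers have random position embeddings that dominate the residual stream, and a final normalization with unit gain. We prove no non-tightness result for sinusoidal or rotary embeddings, or for any pretrained model. We have not computed $d_0$.

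All results concern plain gradient steps, exact arithmetic and unbounded length. Thm. 4.1 gives no bound on the expected length. It also does not extend to training several layers, since Ex. 2.2 uses a constant feature.

Thm. 4.4 leaves open whether more than five symbols can recur with positive probability.

## References

* M. Biehl and P. Riegler. 1994. On-line learning with a perceptron. *Europhysics Letters*, 28.
* Y. Chen, S. Gilroy, A. Maletti, J. May, and K. Knight. 2018. Recurrent neural networks as weighted language recognizers. *NAACL*.
* K. Clark, K. Guu, M.-W. Chang, P. Pasupat, G. Hinton, and M. Norouzi. 2022. Meta-learning fast weight language models. arXiv:2212.02475.
* D. Demeter, G. Kimmel, and D. Downey. 2020. Stolen probability: A structural weakness of neural language models. *ACL*.
* L. Du, L. Torroba Hennigen, T. Pimentel, C. Meister, J. Eisner, and R. Cotterell. 2023. A measure-theoretic characterization of tight language models. *ACL*. arXiv:2212.10502.
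* R. Durrett. 2019. *Probability: Theory and Examples*, 5th edition. Cambridge University Press.
* C. Holmes and S. Walker. 2023. Statistical inference with exchangeability and martingales. *Philosophical Transactions of the Royal Society A*, 381.
* B. Krause, E. Kahembwe, I. Murray, and S. Renals. 2018. Dynamic evaluation of neural sequence models. *ICML*.
* J. Lamperti. 1960. Criteria for the recurrence or transience of stochastic process. I. *Journal of Mathematical Analysis and Applications*, 1.
* C. Luo, B. Li, and B. Ghanem. 2026. Self-generated feedback destabilizes test-time training: A causal decomposition of long-horizon adaptation. arXiv:2610.05076.
* K. Lyu and J. Li. 2020. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
* T. Mikolov, M. Karafiát, L. Burget, J. Černocký, and S. Khudanpur. 2010. Recurrent neural network based language model. *Interspeech*.
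* F. Nowak, A. Svete, A. Butoi, and R. Cotterell. 2024. On the representational capacity of neural language models with chain-of-thought reasoning. arXiv:2406.14197.
* Y. Peres, S. Popov, and P. Sousi. 2013. On recurrence and transience of self-interacting random walks. *Bulletin of the Brazilian Mathematical Society*, 44.
* D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. 2018. The implicit bias of gradient descent on separable data. *JMLR*, 19.
* A. Tandon, K. Dalal, X. Li, et al. 2025. End-to-end test-time training for long context. arXiv:2512.23675.
* S. Welleck, I. Kulikov, J. Kim, R. Y. Pang, and K. Cho. 2020. Consistency of a recurrent language model with respect to incomplete decoding. *EMNLP*.
* D. Williams. 1991. *Probability with Martingales*. Cambridge University Press.

## A Related Work

Chen et al. (2018) and Du et al. (2023) construct non-tight recurrent networks with unbounded activations. Welleck et al. (2020) obtain non-termination from decoders that discard symbols. Nowak et al. (2024) reconcile the tightness of Transformers with their Turing completeness by noting that tightness relies on a softmax with finite logits. In these works the weights stay fixed during generation.

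Krause et al. (2018) explicitly propose generating under dynamic evaluation. They also propose decaying the weights toward their initial values. In our setting, a constant decay rate in $(0,1]$ keeps $U_t$ bounded, so the argument of Du et al. (2023) applies. Clark et al. (2022) and Tandon et al. (2025) update weights on generated text by related rules. Luo et al. (2026) show empirically that such feedback can damage a model. We know of no earlier analysis of tightness under these updates.

Several of our ingredients have precedents. Gradient steps on a model's own samples are used as a martingale in predictive resampling, with decaying step sizes (Holmes and Walker, 2023). An exponent $1/3$, caused by updates that occur only near a decision boundary, is known for the on-line perceptron (Biehl and Riegler, 1994). Demeter et al. (2020) observe that symbols embedded inside the convex hull of the others receive little probability. Proving transience with a supermartingale that vanishes at infinity is a classical method (Lamperti, 1960; Peres et al., 2013).

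## B Proofs for Bounded Encoders (§4.1)

Replacing $(h,U_0,\eta_t)$ by $(h/\rho,\rho U_0,\rho^2\eta_t)$ leaves every $p_t$ unchanged. In proving tightness we may therefore assume $\|h\|\le1$. In this appendix $\mathbb E_t$ conditions on $x_1,\dots,x_t$, and $\mathcal E=\{\mathrm{EOS}\notin R\}$. Tightness follows from $\mathbb P(\mathcal E)=0$. By Lemma 3.2, this holds if $U_t$ is almost surely bounded on $\mathcal E$.

### B.1 Proof of Thm. 4.1

Fix $y\in\Sigma$ and write $u_t=u_{t,y}$. Let $\bar\eta>0$ bound the learning rates. Then $u_{t+1}=u_t+s_th_t$, where
$$|s_t|\le\bar\eta,\qquad\mathbb E_ts_t=0,\qquad\nu_t:=\mathbb E_ts_t^2\le\bar\eta^2p_t(y).$$
Call step $t$ *high* if $\langle u_t,h_t\rangle\ge0$, and *low* otherwise. At a low step, $p_t(y)\le e^{\|u_{t,\mathrm{EOS}}\|}p_t(\mathrm{EOS})$. Lemma 3.2 gives
$$\sum_{t\text{ low}}\nu_t<\infty\quad\text{on }\mathcal E.\tag{2}$$

**A bounded function that is convex along high steps.** Put $K=16\bar\eta/\gamma$, choose an integer $m\ge1+44/\gamma^2$, and define
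$$r(u)=\sqrt{K^2+\|u\|^2},\qquad\theta(u)=\frac{\langle n,u\rangle}{r(u)},\qquad\phi=(\gamma/4-\theta)_+,\qquad f=\phi^m .$$
Then $|\theta|\le1$, $0\le\phi\le2$, and $f$ is $C^2$. Let primes denote derivatives in $s$ along the segment $u_t+sh_t$, $|s|\le\bar\eta$. We have
$$r'=\frac{\langle u_t+sh_t,h_t\rangle}{r},\quad r''=\frac{\|h_t\|^2-r'^2}{r},\quad\theta'=\frac{\langle n,h_t\rangle-\theta r'}{r},\quad\theta''=-\frac{2\theta'r'+\theta r''}{r}.$$
Thus $|r'|\le1$, $|r''|\le1/r$, $|\theta'|\le2/r$ and $|\theta''|\le5/r^2$. In particular, $f''$ is bounded.

At a high step, $r'\ge-\bar\eta/K=-\gamma/16$ on the whole segment. Wherever $\phi>0$, it follows that $\theta r'\le\gamma/4$, so $\theta'\ge\gamma/(2r)$. Hence
$$f''=m\phi^{m-2}\big((m-1)\theta'^2-\phi\theta''\big)\ge\phi^{m-2}/r^2.\tag{3}$$
This also holds where $\phi=0$.

Write $f(u_t)=M_t+\sum_{j<t}\Delta_j$, where $\Delta_j=\mathbb E_jf(u_{j+1})-f(u_j)$. Then $M_t$ is a martingale with bounded increments. By Taylor's formula, $\Delta_t\ge0$ at high steps and $\Delta_t\ge-C\nu_t$ at low steps.

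On $\mathcal E$, the negative parts of the $\Delta_t$ are summable by (2). Since $f$ is bounded, $M_t$ is bounded above, and it converges by (M2). Therefore $\sum_t|\Delta_t|<\infty$, and $f(u_t)$ converges.

**Convergence of $u_t$.** Suppose that on $\mathcal E$ the martingale $\langle n,u_t\rangle$ does not converge. By (M2), it is unbounded and is negative infinitely often. Hence $\lim_t\phi(u_t)\ge\gamma/4$.

Along a segment, $\phi$ differs from $\phi(u_t)$ by at most $2\bar\eta/K=\gamma/8$, and $r$ differs from $r(u_t)$ by a factor of at most 2. So (3) gives $\Delta_t\ge c\,\nu_t/r(u_t)^2$ at all late high steps. With (2), this yields $\sum_t\nu_t/r(u_t)^2<\infty$.

Since $|(\log r)'|\le1/r$ and $|(\log r)''|\le2/r^2$, the increments of $\log r(u_t)$ have conditional mean and variance $O(\nu_t/r(u_t)^2)$. By (M2), $\log r(u_t)$ converges. This contradicts the unboundedness of $\langle n,u_t\rangle$.

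So $\langle n,u_t\rangle$ converges almost surely on $\mathcal E$. Its increments have conditional variance at least $\gamma^2\nu_t$, whence $\sum_t\nu_t<\infty$ by (M2). Applying (M2) to each coordinate shows that $u_t$ converges. This holds for every $y$, so $U_t$ is bounded on $\mathcal E$. ∎

### B.2 Proof of Thm. 4.2

**Case 1: $|\Sigma|\le2$.** On $\mathcal E$, both $u_{t,\mathrm{EOS}}$ and $\sum_{y\in\Sigma}u_{t,y}$ are bounded. This settles $|\Sigma|=1$. If $|\Sigma|=2$, the smaller of the two non-EOS logits is bounded above. Hence, for a finite random $C$,
$$\mathbb E_t\|v_t\|^2=1-\|p_t\|^2\le2\big(1-\max_yp_t(y)\big)\le C\,p_t(\mathrm{EOS}).$$
The right side is summable on $\mathcal E$, so $U_t$ converges there by (M2).

**Case 2: $\alpha\ge1/2$.** We have $\mathbb E\|U_T\|^2\le\|U_0\|^2+\sum_{t<T}\eta_t^2=O(\log T)$. By Doob's $L^2$ inequality and Fatou's lemma, almost surely $\max_{t\le T}\|U_t\|=O(\sqrt{\log T})$ along some sequence $T\to\infty$. Along this sequence,
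$$\sum_{t<T}p_t(\mathrm{EOS})\ge Te^{-O(\sqrt{\log T})}/N\to\infty .$$
Now apply (M1).

**Case 3: $|\Sigma|\ge3$ and $\alpha<1/2$.** We construct a non-tight model with $d=3$. Fix $S\subseteq\Sigma$ with $|S|=3$, and a large number $M$. Constants below do not depend on $M$. Choose $U_0$ so that its rows outside $S$ vanish, its rows in $S$ sum to zero, and $G_0=MI$.

Let $\{a_t,b_t\}$ cycle through the three pairs in $S$, and put $L_t=4\log(t+M)$. If $G_t\succeq L_t^2I$, the equation
$$W_th=L_tP(e_{a_t}+e_{b_t})$$
has a solution of norm at most 1. Adding a vector in $\ker W_t$ gives a unit solution, which we take as $h_t$. Otherwise let $h_t$ be any unit vector. This defines an encoder recursively on prefixes.

Call $x_{t+1}$ *wrong* if it is not in $\{a_t,b_t\}$. Let $\tau$ be the first $t$ at which $x_t$ is wrong or $G_t\not\succeq L_t^2I$.

For large $M$ and $t<\tau$, the rows outside $S$ and the mean of the rows in $S$ have norm at most 1. Indeed, while this holds, $p_t$ gives equal mass to $a_t$ and $b_t$ and mass $O((t+M)^{-4})$ to the rest. Unless the next symbol is wrong, those vectors then move by $O((t+M)^{-4})$, which closes the induction. It also follows that a wrong symbol occurs at time $\tau$ with probability $O(M^{-3})$.

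Now sum (1) up to a time $t\le\tau$ by which no wrong symbol has occurred. For $j<t$ we have $w_j=\pm\frac12g_{a_jb_j}+O((j+M)^{-4})$. So the last terms of (1) sum to at least $(ct^{1-2\alpha}-C)I$.

The middle terms, summed and stopped at $\tau$, form a martingale with increments $O(\eta_jL_j)$. By Azuma's inequality, its norm is at most $t^{1/2-\alpha}L_t^2$ for all $t$, except with probability at most $\sum_tCe^{-cL_t^2}$. This probability tends to 0 as $M\to\infty$. Finally, for large $M$ and all $t$,
$$M+ct^{1-2\alpha}-C-t^{1/2-\alpha}L_t^2\ \ge\ M+\tfrac c2t^{1-2\alpha}-C'L_t^4\ \ge\ L_t^2 .$$
Thus $\mathbb P(\tau=\infty)\to1$ as $M\to\infty$. On this event EOS never occurs. ∎

## C Proofs for Four Symbols (Thm. 4.4, Part 1)

If $h\sim\mu$, its projection $\xi$ onto a subspace of dimension $k<d$ has density
$$\frac{\Gamma(d/2)}{(\pi d)^{k/2}\,\Gamma((d-k)/2)}\Big(1-\frac{\|\xi\|^2}{d}\Big)^{(d-k-2)/2},\qquad\|\xi\|<\sqrt d,\tag{4}$$
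where $\pi$ is the usual constant. For $k\le4$, this density is bounded below on the unit ball by a positive absolute constant. If also $d\ge k+2$, it is bounded above by an absolute constant. In this appendix, $c$ and $C$ may depend on $d,\eta,\kappa,N$ and $U_0$.

### C.1 Proof of Lemma 4.5

Let $r(y)=\sqrt{1+\|y\|^2}$. Fix distinct $a,b\in\overline\Sigma$, and put
$$y=u_{t,a}-u_{t,b},\qquad\zeta=\langle y,h_t\rangle,\qquad\chi=p_t(a)p_t(b).$$
Note that $\chi\le e^{-|\zeta|}$. The update replaces $y$ by $y+sh_t$, where $|s|\le2\eta$. Given $h_t$, the variable $s$ has mean zero and variance at least $4\eta^2\chi$.

Let $y_\perp$ be the component of $y$ orthogonal to $h_t$. For $|s|\le2\eta$,
$$\frac{\partial^2}{\partial s^2}\,r(y+sh_t)=\frac{d\,(1+\|y_\perp\|^2)}{r(y+sh_t)^3}\ge\frac{c}{r(y)(1+\zeta^2)},$$
because $r(y+sh_t)\le Cr(y)$ and $r(y)^2\le(1+\|y_\perp\|^2)(1+\zeta^2)$.

By (4) with $k=1$, the conditional density of $\zeta$ is at most $C/\|y\|$ when $y\ne0$. Since $(1+\zeta^2)e^{-|\zeta|}$ is bounded and integrable, $\mathbb E_t[(1+\zeta^2)\chi]\le C/r(y)$. Taylor's formula and Cauchy–Schwarz now give
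$$\mathbb E_t\,r(y+sh_t)-r(y)\ \ge\ \frac c{r(y)}\,\mathbb E_t\frac{\chi}{1+\zeta^2}\ \ge\ \frac c{r(y)}\,\frac{(\mathbb E_t\chi)^2}{\mathbb E_t[(1+\zeta^2)\chi]}\ \ge\ c'(\mathbb E_t\chi)^2 .$$

Define
$$D_t=\sum_{\{a,b\}}r(u_{t,a}-u_{t,b}),\qquad\rho_t=\mathbb E_t\|v_t\|^2=2\sum_{\{a,b\}}\mathbb E_t[p_t(a)p_t(b)].$$
Summing over pairs gives $\mathbb E_tD_{t+1}-D_t\ge c\rho_t^2$. Put $Q_t=\sum_{j<t}\mathbb E\rho_j$. The martingale property gives $\mathbb E\|U_t\|^2=\|U_0\|^2+\eta^2d\,Q_t$. Therefore
$$\frac{Q_t^2}{t}\le\sum_{j<t}\mathbb E\rho_j^2\le C\,\mathbb ED_t\le C'(1+Q_t)^{1/2},$$
and so $Q_t=O(t^{2/3})$. ∎

### C.2 Proof of Part 1

Let $m_t=1+\|U_t\|$. Hölder's inequality gives
$$\log T\le\sum_{t=1}^T\frac1t\le\Big(\sum_{t=1}^Tm_t^2\,t^{-5/3}\Big)^{3/5}\Big(\sum_{t=1}^Tm_t^{-3}\Big)^{2/5}.$$
By Lemma 4.5, the first sum on the right has expectation $O(\log T)$. By Fatou's lemma, it is almost surely $O(\log T)$ along some sequence $T\to\infty$. Hence $\sum_tm_t^{-3}=\infty$ almost surely.

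Fix $S\subsetneq\overline\Sigma$ with $1\le|S|\le4$, and let $\bar u_t$ be the mean of the rows in $S$. The vectors $u_{t,a}-\bar u_t$, $a\in S$, have norm at most $m_t$. They lie in a three-dimensional subspace, which we choose measurably from $U_t$.

Let $A_t$ be the event that the projection of $h_t$ onto this subspace has norm at most $1/m_t$. By (4), its conditional probability is at least $cm_t^{-3}$. By (M1), $A_t$ occurs infinitely often almost surely.

On $\{R=S\}$, Lemma 3.2 shows that the rows outside $S$ are bounded, and hence that $\bar u_t$ is bounded. On $A_t$ we also have $|\langle u_{t,a}-\bar u_t,h_t\rangle|\le1$ for all $a\in S$. So $U_th_t$ is bounded along a subsequence, and Lemma 3.2 gives $\mathbb P(R=S)=0$. By Fubini's theorem, the same holds conditionally on almost every $\pi$. ∎

## D Proofs for Five Symbols (Thm. 4.4, Part 2)

### D.1 Proof of Lemma 4.6

We drop the index $t$ and assume $d\ge6$. In this proof $c,C,c_0,C_0$ **depend only on $\kappa$**. The constants $C_1$ and $\sigma_*$ may also depend on $\beta,d,\eta,N$. We enlarge $\sigma_*\ge1$ finitely many times. Put
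$$A=G^{-1},\qquad H=(\sigma_1\sigma_2\sigma_3\sigma_4)^{-1},\qquad\xi=A^{1/2}z,\qquad\omega=A^{1/2}w.$$
The map $A^{1/2}W$ satisfies $(A^{1/2}W)(A^{1/2}W)^\top=I$, so $\xi$ is isometric to a four-dimensional projection of $h$. By (4), the conditional density of $z$ on $\mathcal H_S$ is at most $CH$ everywhere and at least $cH$ on $\{\|z\|\le\sigma_4\}$.

**Step 1: the probability of leaving $S$.** Every $z\in\mathcal H_S$ satisfies $\max_az_a\ge\|z\|/5$. Hence $\epsilon\le N\exp(\beta\sqrt d-\|z\|/5)$, and
$$\mathbb E_t\epsilon\le C_1H.\tag{5}$$

**Step 2: the covariance of the update.** Let $q=\operatorname{softmax}(z)\in\mathbb R^S$, so that $p(a)=(1-\epsilon)q_a$ for $a\in S$. Given $h$, the covariance of $v$ is $\sum_{\{a,b\}\subseteq\overline\Sigma}p(a)p(b)g_{ab}g_{ab}^\top$. The pairs not contained in $S$ have total weight at most $\epsilon$. Therefore
$$\mathbb E_t[ww^\top\mid h]=\sum_{\{a,b\}\subseteq S}q_aq_b\,g_{ab}g_{ab}^\top+O(\epsilon),\tag{6}$$
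with an absolute implied constant.

For distinct $a,b\in S$, put $k_{ab}=\mathbb E_t[q_aq_b]$ and $\ell_{ab}=\|u_a-u_b\|$. We claim that
$$c\,\sigma_4^3H\le k_{ab}\le C/\ell_{ab},\qquad\mathbb E_t\big[q_aq_b\|\xi\|^2\big]\le Ck_{ab}.\tag{7}$$

For the lower bound, consider the three-dimensional cone $\{z:z_a=z_b=\max z\}$. Take the $\frac12$-neighborhood of its intersection with $\{\|z\|\le\sigma_4/2\}$. This set lies in $\{\|z\|\le\sigma_4\}$ and has volume at least $c\sigma_4^3$, and on it $q_aq_b\ge c$.

For the upper bound, use $q_aq_b\le e^{-|\langle u_a-u_b,h\rangle|}$ and (4) with $k=1$.

For the last inequality, let $\psi=\exp(z_a+z_b-2\max z)$. Then $\psi/25\le q_aq_b\le\psi$, and $\psi$ is nonincreasing along every ray from the origin in $\xi$. Under $\mu$, the length and direction of $\xi$ are independent, and $\mathbb E_\mu\|\xi\|^2=4$. Chebyshev's inequality for oppositely monotone functions, applied on each ray, gives $\mathbb E_\mu[\psi\|\xi\|^2]\le4\,\mathbb E_\mu\psi$. This proves the inequality with $C=100\kappa^2$.

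Let $F=\mathbb E_t[ww^\top]$ and $F_0=\sum_{\{a,b\}\subseteq S}k_{ab}g_{ab}g_{ab}^\top$. By (7), $F_0\succeq c\sigma_4^3H\,I$. By (5) and (6), $\|F-F_0\|\le CC_1H$. So for large $\sigma_*$,
$$\tfrac12F_0\preceq F\preceq2F_0,\qquad F\succeq c\,\sigma_4^3H\,I.\tag{8}$$

**Step 3: three growth rates.** Define
$$J_1=\frac{\operatorname{tr}(A^2F)}{\operatorname{tr}A},\qquad J_2=\operatorname{tr}(AF)=\mathbb E_t\|\omega\|^2,\qquad J_3=\frac{\operatorname{tr}F}{\operatorname{tr}G}.$$
We show that
$$J_1\ge c_0\sigma_4H,\qquad J_3\le\tfrac18J_2+C_0\sigma_4H,\qquad\mathbb E_t\big[\|\omega\|^2\|\xi\|^2\big]\le CJ_2.\tag{9}$$

The first bound follows from (8) and $\operatorname{tr}A^2/\operatorname{tr}A\ge1/(4\sigma_4^2)$.

For the second, note that $g_{ab}^\top Gg_{ab}=\ell_{ab}^2$. Cauchy–Schwarz gives $g_{ab}^\top Ag_{ab}\ge4/\ell_{ab}^2$. By (8),
$$J_2\ge\sum_{\{a,b\}}\frac{2k_{ab}}{\ell_{ab}^2},\qquad J_3\le\sum_{\{a,b\}}\frac{4k_{ab}}{\operatorname{tr}G}.$$
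The pairs with $\ell_{ab}^2\le\operatorname{tr}G/16$ contribute at most $J_2/8$ to the last sum. By (7), the other pairs contribute at most $C(\operatorname{tr}G)^{-3/2}\le C/(\sigma_1\sigma_2\sigma_3)=C\sigma_4H$.

For the third, (5)–(7) and $\|\xi\|^2\le d$ bound the left side by
$$C\operatorname{tr}(AF_0)+CC_1dH\operatorname{tr}A.$$
By (8), the first term is at most $2CJ_2$. Also $J_2\ge c\sigma_4^3H\operatorname{tr}A$, so the second term is at most $J_2$ for large $\sigma_*$.

**Step 4: Taylor expansion.** By (1), $G_{t+1}=G^{1/2}(I+X)G^{1/2}$, where
$$X=\eta(\omega\xi^\top+\xi\omega^\top)+\eta^2d\,\omega\omega^\top.$$
Since $\|\omega\|\le\sqrt2/\sigma_4$, for large $\sigma_*$ we have $\|X\|\le\frac12$ and $\eta^2d^2\|\omega\|^2\le1$. The vector $\omega$ has mean zero given $h$. With (9), this gives
$$\mathbb E_tX=\eta^2d\,A^{1/2}FA^{1/2},\qquad\mathbb E_t\|X\|^2\le C\eta^2J_2 .$$
The mean carries a factor $d$ that the second moment lacks. This is where the width is used.

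Put $\hat A=A/\operatorname{tr}A$ and $\hat G=G/\operatorname{tr}G$. Then
$$\frac{\Phi(U_{t+1})}{\Phi(U_t)}=\big[\operatorname{tr}\hat A(I+X)^{-1}\big]^{1/2}\,\big[\det(I+X)\big]^{-\delta}\,\big[\operatorname{tr}\hat G(I+X)\big]^{4\delta}.$$
As a function of the symmetric operator $X$, this has gradient $-\frac12\hat A-\delta I+4\delta\hat G$ at 0. Its Hessian on $\{\|X\|\le\frac12\}$ is bounded by an absolute constant, uniformly over $\delta\in[0,1]$ and positive semidefinite $\hat A,\hat G$ of trace 1. Hence
$$\frac{\mathbb E_t\Phi(U_{t+1})}{\Phi(U_t)}-1\le-\eta^2d\big(\tfrac12J_1+\delta J_2-4\delta J_3\big)+C\eta^2J_2 .$$

Choose $\delta=\min\{\frac12,\,c_0/(16C_0)\}$. By (9), the expression in parentheses is at least $\frac14c_0\sigma_4H+\frac12\delta J_2$. Then choose $d_0\ge\max\{6,\,2C/\delta\}$, with $C$ as in the last display. Both choices depend only on $\kappa$. For $d\ge d_0$, the bound $\Phi\ge1/\sigma_4$ and (5) give
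$$\mathbb E_t\Phi(U_{t+1})-\Phi(U_t)\le-\tfrac14c_0\eta^2d\,H\le-\frac{c_0\eta^2d}{4C_1}\,\mathbb E_t\epsilon .\qquad∎$$

### D.2 Survival, Averaged over the Encoder

From now on $d\ge d_0$. In the next two lemmas, probabilities include the randomness of $\pi$. Constants may depend on $d,\eta,\kappa,N$, but they are uniform over $\kappa$-diffuse encoders.

**Lemma D.1.** *For every $\beta_0\ge0$ there is $C_*$ such that $B(U_0)\le\beta_0$ implies*
$$\mathbb P(x_t\in S\text{ for all }t\ge1)\ge1-C_*\Phi(U_0).$$

*Proof.* Apply Lemma 4.6 with $\beta=\beta_0+1$. Let $\tau$ be the first $t$ at which
$$\Phi(U_t)\ge1/\sigma_*,\qquad\text{or}\quad t\ge1\text{ and }x_t\notin S,\qquad\text{or}\quad\sum_{j<t}\epsilon_j\ge\frac1{2\eta\sqrt d}.$$
When $x_{j+1}\in S$, the mean $\bar u$ and each row outside $S$ move by at most $\eta\sqrt d\,\epsilon_j$. So for $t<\tau$ we have $B(U_t)\le\beta$ and $\sigma_4>\sigma_*$. By Lemma 4.6,
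$$\Phi(U_{t\wedge\tau})+c_*\sum_{j<t\wedge\tau}\epsilon_j$$
is a nonnegative supermartingale.

By the maximal inequality, the first stopping condition holds at $\tau$ with probability at most $\sigma_*\Phi(U_0)$. The second holds with probability $\mathbb E\sum_{j<\tau}\epsilon_j\le\Phi(U_0)/c_*$. By Markov's inequality, the third holds with probability at most $2\eta\sqrt d\,\Phi(U_0)/c_*$. ∎

Let $\Omega_S$ be the event that EOS never occurs and $R\subseteq S$.

**Lemma D.2.** *For every $M$ there is $c_M>0$ such that $\|U_0\|\le M$ implies $\mathbb P(\Omega_S)\ge c_M$.*

*Proof.* We first steer a fixed $U_0$ by choosing both hidden states and symbols. Write $S=\{a_0,\dots,a_4\}$, and let $f_1,\dots,f_4$ be the first four basis vectors of $\mathbb R^d$. Stage $i\in\{1,2,3,4\}$ uses two moves:

* $(+)$ hidden state $\sqrt d\,f_i$ and symbol $a_i$;
* $(-)$ hidden state $-\sqrt d\,f_i$ and symbol $a_0$.

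Only the $i$th column $b$ of $U$ changes. With $s=\eta\sqrt d$, the two updates are
$$b\leftarrow b+s\big(e_{a_i}-\operatorname{softmax}(\sqrt d\,b)\big),\qquad b\leftarrow b-s\big(e_{a_0}-\operatorname{softmax}(-\sqrt d\,b)\big).$$

Use $(+)$ when $b_{\mathrm{EOS}}\ge0$ and $(-)$ otherwise. Then $|b_{\mathrm{EOS}}|$ never exceeds the larger of its initial value and $s$. For $y\notin\{a_i,a_0\}$, either move changes $b_y-b_{\mathrm{EOS}}$ by at most $s$, in the direction opposite to its sign. So all these $b_y$ stay bounded. The sum of the coordinates is conserved, so $b_{a_i}+b_{a_0}$ stays bounded too.

Both moves increase $b_{a_i}$, by at most $s$. If $b_{a_i}$ stayed bounded, then all of $b$ would, and the increments would be bounded below, which is absurd. We can therefore end the stage when $b_{a_i}$ first exceeds a given large $L$. After four stages,
$$U=L\sum_{i=1}^4(e_{a_i}-e_{a_0})f_i^\top+O(1),$$
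where the error is bounded independently of $L$.

It follows that $B(U)<\beta_0$ for some $\beta_0$ independent of $L$. The function $\Phi$ is homogeneous of degree $-1$ and continuous where $G$ is invertible, so $\Phi(U)=O(1/L)$. Fix $L$ so that $U$ lies in the open set $\{B<\beta_0,\ C_*\Phi<\frac12\}$.

By continuity, the same finite string leads into this open set from all matrices near $U_0$, and for all hidden states in small caps around the chosen ones. Each cap has conditional probability at least $\mu(\text{cap})/\kappa$. Each prescribed symbol has probability bounded below, and none of them is EOS. Applying Lemma D.1 to the continuation gives a positive lower bound on $\mathbb P(\Omega_S)$ throughout a neighborhood of $U_0$. Finitely many such neighborhoods cover $\{\|U_0\|\le M\}$. ∎

### D.3 Proof of Part 2

It remains to pass from the average over $\pi$ to almost every $\pi$. Subtracting one vector from all rows of $U_0$ changes no $p_t$, so we may assume that the rows sum to zero.

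For each $\pi$, define an auxiliary EOS-free sequence $x^*$ by always choosing a symbol of $\Sigma$ with the *smallest* logit. Let $U_t^*$ be the resulting matrices. Both $x^*_1\cdots x^*_t$ and $U^*_t$ are measurable with respect to $\mathcal G_t=\sigma(\pi_0,\dots,\pi_{t-1})$.

Let $\ell$ be the logit vector at step $t$ of this sequence, and let $p=\operatorname{softmax}(\ell)$. Since $\langle p,\ell\rangle\ge\max\ell-\log N$,
$$\|U^*_{t+1}\|^2-\|U_t^*\|^2\le-2\eta\Big(\max_{y\in\overline\Sigma}\ell_y-\min_{y\in\Sigma}\ell_y\Big)+C .$$
Because the rows sum to zero, two of them differ by at least $\|U_t^*\|/\sqrt N$. Label them $y,y'$ with $y'\ne\mathrm{EOS}$. The expression in parentheses is at least $(\ell_y-\ell_{y'})_+$. By diffuseness, its conditional mean given $\mathcal G_t$ is at least $c\|U_t^*\|$.

So there is $M$ such that $\|U^*_t\|^2$ has drift at most $-1$ whenever $\|U_t^*\|>M$. By optional stopping, almost surely $\|U_t^*\|\le M$ for infinitely many $t$.

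Let $\mathcal N$ be the set of $\pi$ for which $\mathbb P(\Omega_S\mid\pi)>0$. Condition on $\mathcal G_t$ and suppose that $\|U_t^*\|\le M$. The continuation after $x_1^*\cdots x_t^*$ is an adaptive model with initial matrix $U_t^*$ and a $\kappa$-diffuse encoder driven by $\pi_t,\pi_{t+1},\dots$. By Lemma D.2, its probability of $\Omega_S$ has mean at least $c_M$ over these variables. That probability is therefore positive on a set of measure at least $c_M$.

The prefix $x_1^*\cdots x_t^*$ has positive probability under the softmax. Hence $\mathbb P(\mathcal N\mid\mathcal G_t)\ge c_M$ whenever $\|U_t^*\|\le M$. This happens infinitely often almost surely, so (M3) gives $\mathbb P(\mathcal N)=1$.

Finally, for almost every $\pi$, Part 1 shows that $R=S$ almost surely on $\Omega_S$. ∎

## E Proof for Transformers (Prop. 5.1)

Fix the prefix and $\pi_0,\dots,\pi_{t-1}$. By causality, all streams at earlier positions are then fixed. Constants below depend only on the architecture and the bound on the weights.

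Every block receives normalized vectors, so its queries, keys and values are bounded. Attention outputs are convex combinations of values, so block outputs are bounded independently of $t$, as in Du et al. (2023, Lemma 5.8).

Each block's output at position $t$ is also Lipschitz in the normalized stream at $t$, uniformly in $t$ and the past. For feedforward blocks this is immediate. For attention, changing every score by at most $\varepsilon$ changes the attention weights by at most $2\varepsilon$ in $\ell_1$ norm, whatever the number of positions.

For small $\lambda$, the stream at position $t$ stays within distance $\frac12$ of $\pi_t$. In that region $\operatorname{Norm}$ and its derivative are bounded and Lipschitz. By induction over the blocks,
$$h_t=\operatorname{Norm}\big(\pi_t+\varphi(\pi_t)\big),$$
where both the supremum norm and the Lipschitz constant of $\varphi$ are $O(\lambda)$. Thus $h_t/\sqrt d=\pi_t+\psi(\pi_t)$, where
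$$\psi(y)=d^{-1/2}\int_0^1D\!\operatorname{Norm}\big(y+s\varphi(y)\big)\,\varphi(y)\,ds$$
satisfies the same two bounds.

The map $y\mapsto y+\psi(y)$ sends the unit sphere to itself and changes distances by factors in $[1-C\lambda,1+C\lambda]$. For small $\lambda$ it is injective. It is also homotopic to the identity, and hence surjective. Such a map changes $(d-1)$-dimensional measure by factors between $(1-C\lambda)^{d-1}$ and $(1+C\lambda)^{d-1}$. For small enough $\lambda$, the density of $h_t$ with respect to $\mu$ therefore lies in $[\frac12,2]$. ∎
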